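# LINEARIZATION OF BINARY-CONSTRAINED QUADRATIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS BY A CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Giannessi–Tomasin reformulation, recently extended to binary variables by Peng, Hou, and Pang, converts a quadratic program into a linear program with linear complementarity constraints (LPCC) by discarding every point that violates the Karush–Kuhn–Tucker conditions. This paper asks whether any point has to be discarded. We show that from every binary-constrained quadratic program with linear complementarity constraints and rational data, one can compute in polynomial time an LPCC that is the same problem up to a change of variables: there exists a homeomorphism between the two feasible sets that carries one objective exactly into the other. No boundedness, solvability, constraint qualification, or nondegeneracy is assumed. Level sets, descent paths, and barriers between solutions are therefore all preserved. As a by-product, the level sets of a quadratic function on a polytope, singular or not, have triangulations of size singly exponential in the length of their rational data. Over the rationals, the LPCC theorem extends neither to cubic objectives nor to quadratic constraints.

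**Key words.** nonconvex quadratic program, linear program with complementarity constraints, topological equivalence, triangulation

**MSC codes.** 90C20, 90C26, 90C33, 14P10

## 1. Introduction.

Giannessi and Tomasin [6] observed that the objective of a quadratic program (QP) agrees with a linear function on the solutions of its Karush–Kuhn–Tucker (KKT) system. A solvable QP is thus globally equivalent to a linear program with linear complementarity constraints (LPCC); we call this the GT formulation. Hu, Mitchell, and Pang [8] treated QPs that are not known to be solvable. Peng, Hou, and Pang [12] extended the formulation to binary-constrained QPs with complementarity constraints (Bi-QPCCs), under boundedness, solvability, and Slater assumptions, and solved it by the progressive integer programming (PIP) method of Zhang, Han, and Pang [16].

Both [12] and [16] point out that a local solution of the LPCC need not be a local solution of the given problem. The loss is in fact complete: the linear objective is locally constant on its feasible set (Proposition 2.1). No descent path survives, and neither does the distinction between a minimum and a saddle. This suggests a question that does not seem to have been raised. *Is a Bi-QPCC, with all of its feasible points, an LPCC of polynomial size written in other coordinates?* We prove that it is.

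The closest topological result is that of Shiota [14], by which a continuous subanalytic function on a compact subanalytic set becomes piecewise linear after a homeomorphism. That theorem gives no bound on size, and the standard algorithms for triangulating semialgebraic sets are doubly exponential in the dimension [2]. Fine interpolation recovers regular level sets [4], and formulations of logarithmic size approximate a quadratic to any accuracy [3]. But interpolation can turn a saddle into a minimum at every mesh size; see Section 4. Our main step is a correction that has the right topology along the whole stationary set, however degenerate, and that has a description of polynomial length.

Several tools are borrowed. Lemma 3.1 uses Boolean computation at a variable scale, as in Kolman, Koreček, and Tiwary [9, Lemma 3.2]. Lemma 3.2 is a continuous form of the rounding of Frank and Tardos [5]; related piecewise linear roundings occur in [9] and in the concurrent work described there. Our flow arguments follow Morse theory, Łojasiewicz's length estimate, and the rugose vector fields of Verdier [15].

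## 2. The Bi-QPCC and Its Landscape.

In the Bi-QPCC [12, (2.1)], add slacks, split each free variable into complementary nonnegative parts, and write each binary restriction as $0\le w\perp 1-w\ge0$. Up to a homeomorphism, the problem becomes

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n}{\textbf{minimize}} & f(x)\triangleq x^\top Qx+q^\top x\\
\textbf{subject to} & x\in P\triangleq\{x\ge 0\mid Ax=b\}\\
\textbf{and} & x_ix_j=0,\quad (i,j)\in\mathcal P,
\end{array}\tag{2.1}
$$

where $Q$ is symmetric and $\mathcal P$ is a list of index pairs. The feasible set $X$ is a union of faces of $P$. All data are rational, and we set aside the trivial case $P=\emptyset$.

Write $|\cdot|$ for the Euclidean norm and $F(x)$ for the smallest face of $P$ containing $x$. For a face $F$, let $T_F$ be the subspace parallel to $F$, and let $\nabla_Ff$ be the orthogonal projection of $\nabla f$ on $T_F$. Define the *stationary set*

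$$
\Sigma\triangleq\bigcup_F\Sigma_F,\qquad \Sigma_F\triangleq\{x\in F\mid\nabla_Ff(x)=0\}.
$$

It contains the vertices of $P$, the KKT points of $f$ on $P$, and the local minimizers of (2.1). The identity

$$
f(x)-f(x')=\tfrac12\,(\nabla f(x)+\nabla f(x'))^\top(x-x')\tag{2.2}
$$

shows that $f$ takes a single value $c_F$ on the zeros of $\nabla_Ff$ in $\operatorname{aff}F$, if there are any. Let $\mathcal C$ be the finite set of these values, and put $\lambda(t)\triangleq\min(1,\operatorname{dist}(t,\mathcal C)^{1/2})$. Then $1/\lambda$ is locally integrable, and for some $\kappa>0$,

$$
|\nabla_Ff(x)|\ge\kappa\,\lambda(f(x))\qquad\text{for all faces }F\text{ and all }x\in F.\tag{2.3}
$$

Indeed, if $\nabla_Ff$ has no zero in $\operatorname{aff}F$, its range is an affine subspace that misses the origin. Otherwise, diagonalizing $f$ about a zero bounds $|\nabla_Ff|^2$ below by a positive multiple of $|f-c_F|$.

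### 2.1. What the GT formulation retains.

The following consequence of the finiteness of the KKT values of a QP [11] motivates our question.

PROPOSITION 2.1. The objective of the binary-constrained LPCC [12, (2.6)] is locally constant on its feasible set. Hence every feasible tuple is locally optimal.

*Proof.* A feasible tuple contains a KKT point of one of the finitely many QPs [12, (2.4)], and its linear objective equals the quadratic objective at that point. By (2.2), each of these QPs has finitely many KKT values. A continuous function with finitely many values is locally constant. ∎

### 2.2. The main result.

THEOREM 2.2. From any rational instance of (2.1), one can compute in polynomial time a rational LPCC, with variables $\xi=(x,\ldots)$, feasible set $Y$, and linear objective $\theta$, for which the following statements hold.

(a) There exists a homeomorphism $\Phi:Y\to X$ such that
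$$f(\Phi(\xi))=\theta(\xi)\qquad\text{for all }\xi\in Y.$$

(b) If $\xi$ is a local minimizer of the LPCC, then its block $x$ is a local minimizer of (2.1), and $f(x)=\theta(\xi)$.

(c) If $X$ is bounded, then $\Phi(\xi)=x$ whenever $\Phi(\xi)\in\Sigma$.

The proof has three steps. Section 3 shows that a small LPCC can represent a piecewise linear function with exponentially many efficiently described pieces. Section 4 constructs such a function that is equivalent to $f$ on a polytope. Section 5 removes the boundedness.

## 3. Succinct Subdivisions.

A rational object is *short* if its encoding length is bounded by a fixed polynomial in the length of the instance. A solvable short linear system has a short solution. A polyhedron defined by any finite number of short inequalities has short vertices and extreme rays [13, Chapter 10]. For a family of short numbers, short upper and lower bounds on the nonzero absolute values can be written down from the input length alone. All short constants below are obtained in this way.

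A *subdivision* of a polyhedron is its partition into the relative interiors, called *cells*, of the members of a finite polyhedral complex. A subdivision of a polytope is *succinct* if each cell has a unique short code, and polynomial-time algorithms recognize the codes and compute from a code the equations and strict inequalities of its cell. A continuous map is *succinct* if it is affine on each cell of such a subdivision, with a formula computable from the code in polynomial time.

We use two operations.

- **(cutting)** Let $\varphi$ be continuous and affine on each cell. Splitting the cells by the sign of $\varphi(x)$, or by the cell of a second subdivision that contains $\varphi(x)$, gives a subdivision. Linear programming decides which pieces are nonempty.

- **(barycentric subdivision)** A fixed linear programming algorithm selects a short point $z(C)$ in each cell $C$. The chains $C_0<\cdots<C_k$ in the face order give a triangulation with vertices $z(C_i)$. Since $C\le C'$ exactly when $z(C)\in\operatorname{cl}C'$, this operation preserves succinctness.

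LEMMA 3.1. Let $g$ be a succinct function on a polytope $P\subset\mathbb R^n$. One can compute in polynomial time a system of linear and linear complementarity constraints in variables $(x,t,\ldots)$ such that $t=g(x)$ on its solution set, and the projection to $x$ maps that set homeomorphically onto $P$.

*Proof.* Each $x\in P$ has a unique expression

$$
(x,g(x))=\sum_{k=0}^n\tau_k\,\big(z(C_k),\,g(z(C_k))\big),\qquad \tau\ge0,\quad\sum_k\tau_k=1,\tag{3.1}
$$

where a $k$-dimensional cell $C_k$ is specified only if $\tau_k>0$, and the specified cells form a chain. Pad the codes to a common length. The constraints $0\le y_{kj}\perp\tau_k-y_{kj}\ge0$ say that $y_k$ is $\tau_k$ times a binary string.

An equation $w=\min(u,v)$ is the constraint $0\le u-w\perp v-w\ge0$. We can therefore evaluate a Boolean circuit *at scale* $\tau$, replacing AND by $\min$ and NOT by $u\mapsto\tau-u$. Every wire is uniquely determined and equals $\tau$ times its Boolean value.

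At scale $\tau_k$, evaluate a circuit that recognizes codes of $k$-dimensional cells, and require the output $\tau_k$. For $k<l$, evaluate a circuit that tests $C_k<C_l$ at scale $\tau_{kl}\triangleq\min(\tau_k,\tau_l)$, on the inputs $\min(y_{kj},\tau_{kl})$ and $\min(y_{lj},\tau_{kl})$, and require the output $\tau_{kl}$. The solutions now correspond bijectively to the weighted chains in (3.1).

Let $\zeta$ be a coordinate of $(z(C_k),g(z(C_k)))$, and let $U>0$ be a short bound on all such $|\zeta|$. A circuit computes the bits $p_j,r_j$ of integers $0\le p\le r$, $r\ge1$, with $p/r=(\zeta+U)/(2U)$. Evaluating it at scale $\tau_k$ gives wires $\tau_kp_j$ and $\tau_kr_j$. The constraints

$$
0\le w\le\tau_k,\qquad\sum_j2^j\min(w,\tau_kr_j)=\sum_j2^j\,\tau_kp_j
$$

have the unique solution $w=\tau_kp/r$. Thus $\tau_k\zeta=U(2w-\tau_k)$, and (3.1) becomes a linear equation for $(x,t)$. The solution set is compact and projects bijectively onto $P$, so the projection is a homeomorphism. ∎

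LEMMA 3.2. Let $H$ be a short positive integer. Every succinct subdivision of a polytope in $[-1,1]^n$ has a succinct refinement on each cell of which every form $r^\top x$, with $r\in\mathbb Z^n$ and $\|r\|_\infty\le H$, has constant sign.

*Proof.* Put $\epsilon\triangleq1/(2nH)$ and $\bar k\triangleq2^{n^2}\epsilon^{-n}$. For rational $u$, the algorithm of [10, Proposition 1.39] finds in polynomial time $p\in\mathbb Z^n$ and an integer $1\le k\le\bar k$ with $\|ku-p\|_\infty\le\epsilon$.

Take a short integer $M>2nH\bar k$. Triangulate the boundary of the cube by the hyperplanes $u_i\in\mathbb Z/M$ and $u_i-u_j\in\mathbb Z/M$, and cone from the origin. Call the resulting succinct triangulation $\mathcal T$. Set $\varphi(0)=0$, set $\varphi(u)=u-p/k$ at every other vertex, and extend linearly on the simplices. Then $\varphi$ is a succinct map of the cube into itself, with two properties.

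First, $\varphi$ strictly shrinks the support of each $x\ne0$. Indeed, at a vertex, $u_j\in\{0,\pm1\}$ forces $\varphi(u)_j=0$. If $x_j=0$, all vertices of the cell of $x$ have $u_j=0$. Moreover, for some $j$, the nonzero vertices of that cell all have $u_j=1$ or all have $u_j=-1$. It follows that the $n$th iterate $\varphi^n$ is zero.

Second, on each cell of $\mathcal T$, either $r^\top\varphi(x)=r^\top x$ identically, or $r^\top x$ has a constant nonzero sign. The former holds if $r^\top p=0$ at every nonzero vertex. Otherwise some vertex has $|r^\top u|\ge(1-nH\epsilon)/k>nH/M$, and $r^\top u$ has the same strict sign at all the nonzero vertices.

Now cut the given subdivision by the cells of $\mathcal T$ that contain $x,\varphi(x),\ldots,\varphi^{n-1}(x)$. A product of $n$ short matrices is short, so the result is succinct. By the two properties, this list of cells determines the sign of $r^\top x$. ∎

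## 4. Linearization on a Polytope.

In this section $\mathbf 1^\top x=1$ on $P$. Thus $f(x)=B(x,x)$ on $P$ for a short symmetric bilinear form $B$, and a simplex in $P$ has at most $n$ vertices.

THEOREM 4.1. For such $P$ and $f$, there exist a succinct function $g:P\to\mathbb R$ and a homeomorphism $h:P\to P$ with $f\circ h=g$. The map $h$ fixes $\Sigma$ pointwise and maps the relative interior of every face onto itself.

Interpolation on a fine grid does not produce $g$. The form $(a-2b)(a-3b)$ has a saddle at the origin, yet it is positive at $\pm(1,0)$, $\pm(0,1)$, and $\pm(1,1)$. Its interpolant on the standard triangular grid therefore has a strict local minimum there, for every mesh size. We shall add to an interpolant a small correction that dominates the interpolation error near $\Sigma$.

### 4.1. Two triangulations.

Apply Lemma 3.2 to the faces of $P$, so that every coordinate of every $\nabla_Ff$ has constant sign on each cell. Each $\Sigma_F$ is then a union of cells. Let $\mathcal K_1$ be the barycentric subdivision. The stationary vertices of any simplex of $\mathcal K_1$ lie in one set $\Sigma_F$, namely any one that contains the largest of their cells.

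Let $m$ be affine on the simplices of $\mathcal K_1$, with value $0$ at the vertices in $\Sigma$ and $1$ at the others. Then $m^{-1}(0)=\Sigma$. If $m(x)<1$, the smallest simplex containing $x$ meets $\Sigma$ in a face. On that face $f$ has a constant value $c(x)\in\mathcal C$, and the face contains a point $\bar x$ with

$$
|x-\bar x|\le2m(x).\tag{4.1}
$$

The function $c$ is locally constant on $\{m<1\}$. Let $L_1\ge1$ be a short Lipschitz constant of $m$, and put $\varepsilon\triangleq1/(16L_1)$.

Next take a short integer $N\ge n/\varepsilon$. Refine $\mathcal K_1$ by Lemma 3.2 so that all the forms

$$
N(\nabla_Ff)_i-j\,(\nabla_Ff)_k,\qquad j\in\mathbb Z,\ |j|\le N,
$$

have constant sign on each cell, and let $\mathcal K_2$ be the barycentric subdivision. On a cell where $\nabla_Ff\neq0$, these signs fix a largest coordinate in absolute value and its sign. They also locate the ratios of the other coordinates to it within $1/N$. Hence, on each closed simplex of $\mathcal K_2$, *any two nonzero values of $\nabla_Ff$ differ by at most $\varepsilon$ after normalization.*

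Let $\alpha_v(x)$ be the barycentric coordinate of $x$ at the vertex $v$ of $\mathcal K_2$. Choose the following short constants:

- $L_2\ge1$, a Lipschitz constant of every $\alpha_v$;
- $\gamma\in(0,1]$, a lower bound on all nonzero values $m(v)$ and $|\nabla_Ff(v)|$;
- $\nu\ge1$, a bound on the norms of $B$ and of $B_c\triangleq B-c\,\mathbf 1\mathbf 1^\top$ for all $c\in f(P)$.

Since $m=\sum_v\alpha_vm(v)$, we have

$$
m\le\sum_{v\notin\Sigma}\alpha_v\le m/\gamma.\tag{4.2}
$$

For $x\in P\setminus\Sigma$, put $F=F(x)$, $d\triangleq\nabla_Ff(x)/|\nabla_Ff(x)|$, and $\omega_v\triangleq|\nabla_Ff(v)|$. Every vertex $v$ with $\alpha_v(x)>0$ lies in $F$ and satisfies

$$
|\nabla_Ff(v)-\omega_vd|\le\varepsilon\omega_v,\qquad\text{and}\qquad\omega_v\ge\gamma\ \text{ if }v\notin\Sigma.\tag{4.3}
$$

Because $\nabla f(x)=\sum_v\alpha_v\nabla f(v)$, it follows that

$$
\nabla f(x)^\top d\ge\gamma\,m(x)/2.\tag{4.4}
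$$

### 4.2. The correction.

Define

$$
K\triangleq16L_2+\frac{4L_1\nu}{\gamma^3},\qquad m_0\triangleq\frac1{2n^2K},\qquad\eta\triangleq\frac{\gamma}{4nL_1K^2},
$$

$$
\mu\triangleq K\min\big(m,(2m_0-m)^+\big),\qquad\psi_v\triangleq\min(\alpha_v,\mu).
$$

Where $\mu>0$, put

$$
G(x)\triangleq\sum_{v,w}B_{c(x)}(v,w)\,\frac{\psi_v\psi_w}{\mu}.\tag{4.5}
$$

Thus $G$ is obtained from $f-c$ by capping the barycentric coordinates at $\mu$ and dividing by $\mu$.

Let $\mathcal K_3$ be $\mathcal K_2$ cut by the signs of $m-m_0$ and $m-2m_0$, and then by those of all $\alpha_v-\mu$. It is succinct, and $\mu$ and the $\psi_v$ are affine on its cells. A *chamber at $x$* is the closure of a cell of dimension $\dim P$, provided this closure contains $x$. A dot denotes the derivative at $x$, along the direction under discussion, of the formula valid on a chamber.

The next lemma is the heart of the proof: $f$ and $G$ have a common ascent direction, and the rate for $G$ does not decay as $x$ approaches $\Sigma$.

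LEMMA 4.2. After $\kappa>0$ is decreased if necessary, every $x$ with $0<m(x)<m_0$ has a direction $d_x\in T_{F(x)}$, $|d_x|\le1$, along which

$$
\dot f>0,\qquad\dot f\ge\kappa\lambda(f(x)),\qquad\text{and}\qquad\dot G\ge\eta\ \text{ on every chamber at }x.
$$

*Proof.* Subtract the constant $c(x)$ from $f$, so that $B=B_{c(x)}$. Let $J$ be the set of vertices $a\in\Sigma$ with $\alpha_a(x)>0$. These vertices and $\bar x$ lie in a convex set on which $f=0$, so $B$ vanishes on every pair of them. Put

$$
y\triangleq\sum_{v\notin\Sigma}\alpha_vv,\qquad\Omega\triangleq\sum_v\psi_v\omega_v,\qquad\zeta\triangleq d^\top(x-\bar x).
$$

Since $\mu=Km>m/\gamma$, only vertices in $J$ can have $\alpha_v\ge\mu$. By (4.2) and (4.3),

$$
\Omega\ge\gamma m,\qquad|B(y,y)|\le\nu m^2/\gamma^2.\tag{4.6}
$$

For $a\in J$, put $\ell_a\triangleq2B(a,x)$. At $x$ we have $\ell_a=2B(a,y)=\nabla_Ff(a)^\top(x-\bar x)$. Hence (4.1) and (4.3) give

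$$
|\ell_a|\le2m\omega_a,\qquad|\ell_a-\zeta\omega_a|\le2\varepsilon m\omega_a.\tag{4.7}
$$

Let $I^+\triangleq\{a\mid\alpha_a>\mu\}$ and $I^0\triangleq\{a\mid\alpha_a\ge\mu\}$. Call $I$ *admissible* if $I^+\subseteq I\subseteq I^0$. For such $I$, put $x_I\triangleq x-\sum_{a\in I}\alpha_aa$ and $f_I\triangleq B(x_I,x_I)$. At $x$,

$$
f_I=B(y,y)+\sum_{a\in J\setminus I}\alpha_a\ell_a.\tag{4.8}
$$

On a chamber at $x$, the vertices with $\psi_a\equiv\mu$ form an admissible set $I$, and

$$
f=f_I+\sum_{a\in I}\alpha_a\ell_a,\qquad G=\frac{f_I}{\mu}+\sum_{a\in I}\ell_a\tag{4.9}
$$

hold on that chamber near $x$. We distinguish two cases.

**Case 1:** $|f_I|\le m\Omega/(2L_1)$ for every admissible $I$. Take $d_x=d$. The assertions on $\dot f$ follow from $x\notin\Sigma$ and (2.3). Differentiate (4.9) and eliminate $\dot f_I$. Using $\dot\ell_a=\nabla f(a)^\top d$, (4.3), (4.7), and $\mu\sum_{a\in I}\omega_a\le\Omega$, we obtain

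$$
\begin{aligned}
\mu\dot G&=\sum_v\psi_v\nabla f(v)^\top d-\sum_{a\in I}\dot\alpha_a\ell_a-\frac{\dot m}{m}f_I\\
&\ge\Big(1-\varepsilon-\frac{2L_2}{K}-\frac12\Big)\Omega\ \ge\ \frac\Omega4 .
\end{aligned}
$$

Thus $\dot G\ge\gamma/(4K)\ge\eta$.

**Case 2:** $|f_I|>m\Omega/(2L_1)$ for some admissible $I$. We may assume $f_I>0$; otherwise apply the argument to $-B$ and reverse the resulting direction.

We claim that $\ell_a\ge0$ for all $a\in I^0$. If $\omega_a=0$ throughout $I^0$, this follows from (4.7). Otherwise $\Omega\ge\mu\gamma=K\gamma m$, so (4.6) and the choice of $K$ give $|B(y,y)|\le m\Omega/(4L_1)$. By (4.8),

$$
\sum_{a\in J\setminus I}\alpha_a\ell_a>\frac{m\Omega}{4L_1}\ge4\varepsilon m\sum_{a\in J\setminus I}\alpha_a\omega_a .
$$

Some $a$ therefore has $\ell_a>4\varepsilon m\omega_a$. By (4.7), $\omega_a>0$ and $\zeta>2\varepsilon m$. A second use of (4.7) gives $\ell_a\ge0$ for every $a\in J$, which proves the claim.

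The claim and (4.8) yield $f_{I^+}\ge f_I\ge\gamma m^2/(2L_1)$. Let $a_0$ be a vertex with $\alpha_{a_0}\ge1/n$. Since $\mu<1/(2n^2)$, we have $a_0\in I^+$ and

$$
\sigma\triangleq\mathbf 1^\top x_{I^+}\le n\mu\le\alpha_{a_0}/2 .
$$

The vector $r\triangleq x_{I^+}-\sigma a_0$ belongs to $T_F$, and $|r|\le2n\mu$.

Move from $x$ to $x+tr$ with $|t|$ small. Each $\alpha_v$ with $v\notin I^+$ is multiplied by $1+t$, the coordinate $\alpha_{a_0}$ decreases by $t\sigma$, and the others are unchanged. So $m$, $\mu$, and the $\ell_a$ are multiplied by $1+t$, and $f_{I^+}$ by $(1+t)^2$. In particular, the segment stays in the $\mathcal K_3$-cell of $x$, and hence in every chamber at $x$. Along $r$, formulas (4.9) with $I=I^+$ give

$$
\dot G=G\ge f_{I^+}/\mu,\qquad\dot f=2f_{I^+}+\sum_{a\in I^+}\alpha_a\ell_a-\sigma\ell_{a_0}\ge f/2,
$$

and also $f\ge f_{I^+}>0$. Take $d_x=r/(2n\mu)$. Along $d_x$,

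$$
\dot G\ge\frac{f_{I^+}}{2n\mu^2}\ge\eta,\qquad\dot f\ge\frac{\sqrt{f\,f_{I^+}}}{4n\mu}\ge\frac1{4nK}\sqrt{\frac\gamma{2L_1}}\ \sqrt f .
$$

Since the subtracted constant belongs to $\mathcal C$, the lemma follows. ∎

### 4.3. The piecewise linear model.

Let $p(a,b)$ interpolate $ab$ on the triangulation of $[0,1]^2$ by the lines $a,\,b,\,a-b\in\mathbb Z/M$. For $0\le a,b\le\mu$, put $\Pi(a,b,\mu)\triangleq\mu\,p(a/\mu,b/\mu)$, with $\Pi(0,0,0)=0$. This function is continuous and piecewise linear, and it vanishes when $ab=0$.

On each closed triangle, $p$ and its partial derivatives are within $1/M$ of those of $ab$. Hence, where $\mu>0$, the three partial derivatives of each piece of $\Pi$ are within $3/M$ of those of $ab/\mu$. In particular, they are at most $4$ in absolute value. Define

$$
\begin{aligned}
\widetilde f&\triangleq\sum_v\alpha_vf(v)-\tfrac12\sum_{v,w}B(v-w,v-w)\,\Pi(\alpha_v,\alpha_w,1),\\
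\widetilde G&\triangleq\sum_{v,w}B_{c(x)}(v,w)\,\Pi(\psi_v,\psi_w,\mu),\\
g&\triangleq\widetilde f+\delta\widetilde G,
\end{aligned}
$$

with $\widetilde G=0$ where $\mu=0$. Here $L\triangleq\max(L_2,KL_1)$ and $\delta\triangleq\gamma m_0/(48n^2\nu L)$, and $M$ is a short integer so large that $e\triangleq9n^2\nu L/M$ satisfies $2e<\min(\delta\eta,\gamma m_0/4)$.

LEMMA 4.3. The function $g$ is succinct and equals $f$ on $\Sigma$. Every $x\in P\setminus\Sigma$ has a direction $d_x\in T_{F(x)}$, $|d_x|\le1$, along which $\dot f>0$, $\dot f\ge\kappa\lambda(f(x))$, and $\dot g>0$ on every chamber at $x$ of the subdivision for $g$.

*Proof.* The function $g$ is continuous, because $c$ is locally constant on $\{m<1\}$ and $\mu=0$ on $\{m\ge2m_0\}$. Cut $\mathcal K_3$ by the signs of

$$
M\alpha_v-j,\qquad M(\alpha_v-\alpha_w)-j,\qquad M\psi_v-j\mu,\qquad M(\psi_v-\psi_w)-j\mu,
$$

for all vertices $v,w$ and integers $|j|\le M$. At most $n$ vertices matter on a given simplex, so $O(n^2)$ short integers record the signs. They also determine the affine formula for $g$. Thus $g$ is succinct.

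Replacing $\Pi(\alpha_v,\alpha_w,1)$ by $\alpha_v\alpha_w$ in $\widetilde f$ gives exactly $f$. At a point of $\Sigma$, all the relevant coefficients $B(v-w,v-w)$ vanish, and $\mu=0$. So $g=f$ there.

Along directions of norm at most one, the bounds on $\Pi$ show that the derivatives of $\widetilde f$ and $\widetilde G$ are within $e$ of those of $f$ and $G$, wherever the latter are defined. They also show that the derivative of $\delta\widetilde G$ is everywhere at most $12n^2\nu L\delta=\gamma m_0/4$ in absolute value.

If $m(x)<m_0$, the direction of Lemma 4.2 gives $\dot g\ge\dot f+\delta\eta-2e>0$. If $m(x)\ge m_0$, take $d_x=d$. Then (2.3) applies, and (4.4) gives $\dot g\ge\gamma m_0/2-e-\gamma m_0/4>0$. ∎

### 4.4. The change of variables.

We shall use the following fact repeatedly. Suppose that a smooth vector field is, at each point of $P$ in its domain, parallel to the cell containing that point in a fixed subdivision. Then a trajectory starting in $P$ stays in its initial cell. Indeed, local existence within a cell and uniqueness show that the set of times spent in each cell is open, while the set of times spent in $P$ is closed.

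*Proof of Theorem 4.1.* Give each $x\in P\setminus\Sigma$ a neighborhood in $\mathbb R^n\setminus\Sigma$ that meets only faces and chambers containing $x$, and on which $\nabla f^\top d_x>\frac\kappa2\lambda(f)$. Combine the constant vectors $d_x$ by a smooth partition of unity. We obtain a smooth field $V$ on a neighborhood of $P\setminus\Sigma$, with

$$
|V|\le1,\qquad V(x)\in T_{F(x)},\qquad\nabla f^\top V>\tfrac\kappa2\lambda(f).
$$

Its trajectories in $P$ stay in relative interiors of faces, and $f$ increases strictly along them. So does $g$: its right derivative along a trajectory is that of an affine piece at the current point, which is positive by Lemma 4.3.

An arc of a trajectory between the $f$-values $t_1<t_2$ has length at most

$$
\frac2\kappa\int_{t_1}^{t_2}\frac{dt}{\lambda(t)}.\tag{4.10}
$$

Each maximal trajectory therefore has finite length and converges at both ends. Both limits lie in $\Sigma$, since $V$ is smooth and nonzero elsewhere in $P$. As $f=g$ on $\Sigma$, the two functions map the trajectory bijectively onto the same open interval.

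For $x\notin\Sigma$, let $h(x)$ be the point on the trajectory of $x$ at which $f$ equals $g(x)$. For $x\in\Sigma$, let $h(x)=x$. Then $f\circ h=g$, and $h$ is a bijection of the relative interior of each face. It is continuous off $\Sigma$ by the implicit function theorem. If $x^k\to x\in\Sigma$, then $f(x^k)-g(x^k)\to0$, so (4.10) gives $|h(x^k)-x^k|\to0$. Thus $h$ is a continuous bijection of the compact set $P$, hence a homeomorphism. ∎

## 5. Removal of Boundedness.

We return to an arbitrary $P$ and put $\rho(x)\triangleq\mathbf 1^\top x$. We show that the problem is a product outside a bounded region with a short description.

Fix a short $\Gamma\ge1+\max_{c\in\mathcal C}|c|$. Let $\mathcal A$ be the subdivision of $P$ by the signs of all $x_i$ and of all coordinates of all $\nabla_Ff$. Each $\Sigma_F$ is a union of its cells. Let $\nabla'_Ff$ be the projection of $\nabla f$ on $T_F\cap\mathbf 1^\perp$, and put $Z_F\triangleq\{x\in F\mid\nabla'_Ff(x)=0\}$.

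LEMMA 5.1. There is a short $R>1$ such that:

(i) every cell of $\mathcal A$ that meets $\{\rho\ge R-1\}$ is unbounded;

(ii) for every face $F$, either $Z_F\subseteq\Sigma_F$, or $|f|>\Gamma$ on $Z_F\cap\{\rho\ge R-1\}$.

*Proof.* Let $R-1$ exceed $\rho$ at all vertices of the closed cells and of the polyhedra $Z_F$. This gives (i), and it gives (ii) for bounded $Z_F$.

An unbounded $Z_F$ has a short vertex $p$ and a short recession direction $r$ with $\rho(r)=1$. The polynomial $\phi(t)\triangleq f(p+(t-\rho(p))r)$ has short coefficients. Since $\nabla'_Ff$ vanishes on the line $p+\mathbb Rr$, identity (2.2) gives $f=\phi\circ\rho$ on $Z_F$. If $\phi$ is constant, then $\nabla f^\top r=0$ on $Z_F$, and hence $Z_F\subseteq\Sigma_F$. Otherwise $|\phi|>\Gamma$ beyond a short threshold, and we take $R-1$ beyond all such thresholds. ∎

LEMMA 5.2. On $E\triangleq\{x\in P\mid\rho(x)>R-1,\ |f(x)|\le\Gamma\}$ there is a continuous flow $\Psi_s(x)$, defined whenever $\rho(x)+s>R-1$, that increases $\rho$ by $s$. It preserves $f$, the set $\Sigma$, and the relative interior of each face.

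*Proof.* By Lemma 5.1(i), each cell of $\mathcal A$ that meets $\{\rho>R-1\}$ is parallel to a vector with coordinate sum one. A partition of unity gives a bounded smooth field $W_0$ on this half-space, with $\mathbf 1^\top W_0=1$, that is parallel to the cells at points of $P$. Its flow $\Psi^0$ preserves the cells, and hence preserves $f$ on $\Sigma$. We correct the field off $\Sigma$.

Let $F'=F\cap\{R_1\le\rho\le R_2\}$, where $R_1>R-1$. We claim that

$$
|W_0(x)^\top\nabla f(x)|\le C\operatorname{dist}(x,\Sigma)\,|\nabla'_Ff(x)|,\qquad x\in E\cap F'.\tag{5.1}
$$

Here and below, $C$ denotes constants that may depend on $R_1$ and $R_2$. We use Hoffman's bound [7]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining system.

If $\Sigma\cap F'\ne\emptyset$, let $\bar x$ be a nearest point of this set to $x$. Then $|x-\bar x|\le C\operatorname{dist}(x,\Sigma)$. This follows from Hoffman's bound for the polyhedral pieces of $\Sigma$ that meet $F'$, and from compactness of $F'$ for the others. Let $k(\cdot)$ be the projection of $2QW_0(\cdot)$ on $T_F$. Since $W_0(\bar x)^\top\nabla f(\bar x)=0$,

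$$
W_0(x)^\top\nabla f(x)=(W_0(x)-W_0(\bar x))^\top\nabla_Ff(x)+(x-\bar x)^\top k(\bar x).\tag{5.2}
$$

The left side of (5.1) is thus at most $C\operatorname{dist}(x,\Sigma)$, a bound that is trivial if $\Sigma\cap F'=\emptyset$. This proves (5.1) when $\nabla'_Ff$ has no zero on the compact set $E\cap F'$.

Otherwise $Z_F\subseteq\Sigma_F$ by Lemma 5.1(ii), and Hoffman's bound gives $\widehat x\in\Sigma_F\cap F'$ with

$$
|x-\bar x|\le|x-\widehat x|\le C|\nabla'_Ff(x)|.
$$

The maps $\nabla_Ff$ and $k$ are Lipschitz on $F'$. Both vanish at $\widehat x$, the latter because $W_0(\widehat x)$ is parallel to $\Sigma_F$. So $|\nabla_Ff(x)|+|k(\bar x)|\le C|\nabla'_Ff(x)|$, and (5.2) yields (5.1).

For $x\in E\setminus\Sigma$, the vector $d'\triangleq\nabla'_{F(x)}f(x)$ is nonzero by Lemma 5.1(ii). Near $x$, consider the field

$$
W_0-\frac{W_0^\top\nabla f}{(d')^\top\nabla f}\,d'.
$$

Combine these fields by a partition of unity on sufficiently small neighborhoods. The result $W$ is smooth near $E\setminus\Sigma$, is parallel to the faces, and satisfies $\mathbf 1^\top W=1$ and $W^\top\nabla f=0$. By (5.1), $|W-W_0|\le C\operatorname{dist}(\cdot,\Sigma)$ on compact subsets of $E$.

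Let $\Psi$ be $\Psi^0$ on $\Sigma$ and the flow of $W$ elsewhere. For a trajectory $x(s)$ of $W$, put $u(s)\triangleq\Psi^0_{-s}(x(s))$. Since $\Psi^0$ is smooth and preserves $\Sigma$, we have $|u'|\le C\operatorname{dist}(u,\Sigma)$ on compact ranges of $\rho$. Gronwall's inequality gives

$$
\operatorname{dist}(u(s),\Sigma)\ge C^{-1}\operatorname{dist}(u(0),\Sigma),\qquad|u(s)-u(0)|\le C\operatorname{dist}(u(0),\Sigma).
$$

By the first inequality, the trajectory never reaches $\Sigma$, so it exists for all the stated times. By the second, $\Psi$ is continuous at points of $\Sigma$. ∎

*Proof of Theorem 2.2.* By (2.3), $|\nabla_Ff|\ge\kappa$ on $F\cap\{|f|\ge\Gamma\}$. Near each $x\in P$ with $|f(x)|\ge\Gamma$, take the field $d/(d^\top\nabla f)$ with $d=\nabla_{F(x)}f(x)$. A partition of unity gives a bounded smooth field. Its flow $\Theta_t$ preserves relative interiors of faces and increases $f$ by $t$ for as long as $|f|\ge\Gamma$. We let $\Theta_0$ and $\Psi_0$ be the identity on all of $P$.

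After adding a slack and scaling, apply Theorem 4.1 to $P_R\triangleq P\cap\{\rho\le R\}$. This gives $g$ and $h$. The map $h$ preserves $X\cap P_R$ and the face $\{\rho=R\}$. It fixes $\Sigma\cap P_R$, whose points remain stationary in $P_R$. The desired LPCC is

$$
\begin{array}{ll}
\textbf{minimize} & \theta\triangleq t+t^+-t^-\\
\textbf{subject to} & \text{the system of Lemma 3.1 for } x\in P_R,\ t=g(x)\\
& 0\le x_i\perp x_j\ge0,\quad(i,j)\in\mathcal P\\
& 0\le s\perp R-\mathbf 1^\top x\ge0\\
\textbf{and} & 0\le t^+\perp\Gamma-t\ge0,\qquad0\le t^-\perp\Gamma+t\ge0 .
\end{array}\tag{5.3}
$$

It is computable in polynomial time. Define

$$
\Phi(\xi)\triangleq\Theta_{t^+-t^-}\big(\Psi_s(h(x))\big).
$$

By Lemma 3.1 and Theorem 4.1, the part of $Y$ with $s=t^\pm=0$ maps homeomorphically onto $X\cap\{\rho\le R,\ |f|\le\Gamma\}$. The variable $s$ attaches a ray at each point with $\rho=R$, and Lemma 5.2 identifies the result with $X\cap\{|f|\le\Gamma\}$. The variables $t^\pm$ attach rays at the points with $f=\pm\Gamma$, and $\Theta$ identifies the result with $X$. Running the flows backward gives a continuous inverse, and $f\circ\Phi=\theta$ by construction. This proves (a).

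Suppose that $\Phi(\xi)\in\Sigma$. Since $|f|<\Gamma$ on $\Sigma$, we have $t^\pm=0$. Since $\Psi$ preserves $\Sigma$, we have $h(x)\in\Sigma$, and hence $h(x)=x$. Thus $\Phi(\xi)=\Psi_s(x)$. If $X$ is bounded, then $\rho<R$ on $X$ by Lemma 5.1(i), so $s=0$. This proves (c).

Finally, let $\xi$ be a local minimizer. By (a), so is $\Phi(\xi)$, which therefore lies in $\Sigma$ and equals $\Psi_s(x)$. The map $\Psi_s$ is an $f$-preserving homeomorphism between neighborhoods of $x$ and $\Phi(\xi)$ in $X$. This proves (b). ∎

## 6. Consequences and Limits.

The *barrier* between two feasible points is the infimum, over continuous feasible paths joining them, of the largest objective value on the path. The first corollary is immediate from Theorem 2.2(a).

COROLLARY 6.1. For every rational instance of (2.1) and every real $c$, the map $\Phi$ carries $\{\theta\le c\}$ and $\{\theta=c\}$ in $Y$ homeomorphically onto $\{f\le c\}$ and $\{f=c\}$ in $X$. It preserves all barriers. It also induces bijections on strictly decreasing paths and on local, strict local, and global minimizers and maximizers. □

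COROLLARY 6.2. Suppose that $X$ is bounded and $c$ is rational. Then $X\cap\{f\le c\}$ and $X\cap\{f=c\}$ are homeomorphic to simplicial complexes with at most $2^{\operatorname{poly}(S)}$ simplices, where $S$ is the encoding length of the instance and of $c$. The simplices can be listed in polynomial space.

*Proof.* Here $X\subseteq P_R$, and $h$ identifies the two sets with $X\cap\{g\le c\}$ and $X\cap\{g=c\}$. Cut the subdivision for $g$ by the sign of $g-c$, pass to the barycentric subdivision, and run through the codes. ∎

There is also a consequence for PIP. When $X$ is bounded, $Y$ is compact, and a feasible point that solves its own reduced LPCC is a local minimizer of (5.3) [16, Proposition 1]. By Theorem 2.2(b), this stopping test certifies local optimality for the Bi-QPCC itself. One should not expect to reach such a point cheaply in general, since finding a local minimizer of a quadratic on a polytope is NP-hard [1].

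### 6.1. Three counterexamples.

A finite optimal value of a rational LPCC is rational, being that of one of finitely many rational linear programs. The problems

$$
\underset{0\le x\le1}{\textbf{minimize}}\ \ x^3-2x\qquad\text{and}\qquad\underset{x^2\le2}{\textbf{minimize}}\ \ x
$$

have the optimal values $-\frac43\sqrt{2/3}$ and $-\sqrt2$. So Theorem 2.2, with its rational output, extends neither to cubic objectives nor to one convex quadratic constraint with a Slater point.

Nor can $\Phi$ be required to be Lipschitz. Take $f(x)=x^2$ on $[0,1]$ and put $\xi^0=\Phi^{-1}(0)$. The set $Y$ contains a segment issuing from $\xi^0$, on which $\theta$ grows at a positive linear rate. A Lipschitz $\Phi$ would instead give $\theta(\xi)=O(|\xi-\xi^0|^2)$.

**An open problem:** The number of complementarity constraints in (5.3) depends on the bit length of the data, whereas that of the GT formulation does not. We do not know whether Theorem 2.2 holds with a number that is polynomial in the dimensions alone.

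## 7. Conclusion.

Every rational Bi-QPCC is, up to an objective-preserving homeomorphism, an LPCC of polynomial size. Once complementarity constraints are allowed, a quadratic objective thus creates no topological feature that a linear objective cannot create at polynomial cost. The result is structural: formulation (5.3) contains Boolean circuits and is not proposed for numerical use. Finding small explicit versions for special classes, such as quadratic programs over a simplex, is a natural next step.
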